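# Test complexity of structural transfer learning for linear non-Gaussian DAG with known covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural transfer learning reconstructs a target linear non-Gaussian directed acyclic graph (DAG) through independence tests. It is guided by auxiliary DAGs whose topological layers resemble those of the target globally, layer by layer, or node by node. We ask how many tests on the target each level of similarity leaves necessary. We work at the population level: the target covariance and the $K$ auxiliary DAGs are known, and a test reveals exactly whether two chosen linear combinations of the $p$ variables are independent. Neither faithfulness nor sparsity is assumed. We show that certifying a candidate DAG takes exactly $\lceil\log_2\chi\rceil$ tests, where $\chi$ is the chromatic number of its Hasse diagram, so that one test certifies a complete DAG. We also show that in any list of two or more DAGs compatible with the covariance, some test is passed by between one third and two thirds of the members. For targets with at most $T$ layers, the worst-case number of tests is $p\log_2T+O(p)$ without auxiliary DAGs and $p\log_2\min\{K,T\}+O(p)$ under node-level similarity. When $K,T\ge2$ and $p\ge T\lceil\log_2K\rceil$, it is of order $T\log K$ under layer-level similarity and $\log K$ under global similarity. Some of these procedures may take exponential time, but a polynomial-time one learns every target with at most $\log_2p!+3p$ tests.

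## 1 Introduction

A linear DAG with independent non-Gaussian noises is identifiable from observational data (Shimizu et al., 2006), and many learning methods reconstruct it by testing regression residuals for independence. The methods of Shimizu et al. (2011), Zhao, He and Wang (2022) and Hiremath et al. (2024) examine on the order of $p^3$ pairs in the worst case. Ancestor regression (Schultheiss and Bühlmann, 2023) works with $p(p-1)$ pairs. We know of no general worst-case guarantee below the order $p^2$.

Ren, He and Wang (2023) brought auxiliary domains into this problem. They defined global, layer-level and node-level similarity through topological layers, and studied the sample size needed by a transfer algorithm. Their algorithm examines every remaining pair of target variables at every layer, however similar the auxiliary DAGs are, and they point out the resulting multiplicity of tests. This suggests a question about the similarity measures themselves: *how many independence tests on the target are needed at each level of similarity, and how many more are needed to guard against negative transfer?*

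Related counts are known in other settings. With conditional independence tests, learning or verifying a Markov equivalence class can require exponentially many tests (Zhang, Shiragur and Uhler, 2024; Franquesa Monés, Zhang and Uhler, 2026). With interventions, verification and the use of advice were studied by Choo, Shiragur and Bhattacharyya (2022) and Choo, Gouleakis and Bhattacharyya (2023), and chromatic numbers arise in experiment selection (Hyttinen, Eberhardt and Hoyer, 2013). In sorting, Fredman (1976) showed that any list of $N$ orderings of $p$ items can be searched with $\log_2N+O(p)$ comparisons. Kahn and Saks (1984) proved that balanced comparisons exist when the list consists of the linear extensions of a partial order.

Two difficulties separate the present problem from sorting. First, causal paths may cancel, so the dependence relation seen by the tests need not be transitive. Second, for a short list of candidates, every comparison may eliminate only one of them.

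In this article, we answer the question at the population level. The target covariance and the auxiliary DAGs are known, and one may test any two linear combinations of the variables for independence. Tests between linear transformations also underlie the work of Dai, Spirtes and Zhang (2022).

The contributions are fourfold. First, we find the exact number of tests needed to certify any given DAG. Second, we prove a $1/3$–$2/3$ theorem, by which any list of $N$ candidates can be searched with at most $1.71\log_2N$ tests, whatever the dimension. Third, we derive upper and lower bounds for the three similarity levels and for single DAG learning. They match to first order for node-level similarity and single DAG learning, and up to constants for the other two levels when $p$ is large enough. Last, we characterize, up to a factor of 11, all the ways in which a procedure that is always correct can distribute its cost over the possible targets.

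## 2 A motivating example

Let the target covariance be $\Sigma=I_p+\mathbf 1\mathbf 1^\top$. Regressing one variable on $i$ others gives coefficients all equal to $1/(i+1)$. Hence each of the $p!$ orderings yields a complete DAG with this covariance, and only non-Gaussianity can tell them apart.

For $p=100$, layer-by-layer reconstruction examines $(p^3-p)/3=333{,}300$ pairs. The results below show that $824$ tests suffice and that $525$ are necessary in the worst case. Now suppose that eight auxiliary DAGs are available. Then $512$ tests suffice if each node has an informative auxiliary DAG, and five suffice if one auxiliary DAG is globally informative.

Whether a proposed ordering is right can be settled by one test. Regress each variable on its predecessors. Form one random linear combination of the residuals in odd positions and another of those in even positions. Almost surely, the two combinations are independent if and only if the entire ordering is correct.

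## 3 DAG similarity and independence tests

### 3.1 Preliminaries

**Notations.** Write $[p]=\{1,\dots,p\}$ and $a\wedge b=\min\{a,b\}$. The parents, children, ancestors and descendants of node $j$ are $\mathrm{pa}_j,\mathrm{ch}_j,\mathrm{an}_j,\mathrm{de}_j$, none of which contains $j$. A superscript indicates the DAG when needed. An edge $j\to l$ of a DAG $H$ is a *Hasse edge* if there is no other directed path from $j$ to $l$. Any node is joined to each of its descendants by a path of Hasse edges, namely a longest path. Let $\chi(H)$ be the chromatic number of the undirected graph of Hasse edges.

**DAG model.** The target vector satisfies $x=Bx+\epsilon$, where $B=(\beta_{lj})$ and $\beta_{lj}\ne0$ exactly when $j\to l$ in the target DAG $\mathcal G_0$. The noises are independent, centered and non-Gaussian, with variances $\sigma_j^2\in(0,\infty)$. Let $\Sigma$ be the covariance matrix of $x$. We equip $\mathcal L=\mathrm{span}(x_1,\dots,x_p)$ with the covariance inner product. Let $r_{j\mid P}$ be the residual of the linear regression of $x_j$ on $x_P$, and let $e_j=r_{j\mid[p]\setminus\{j\}}$.

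**Topological layers.** Let $t_j$ be the length of a longest directed path starting at $j$. The layers are $\mathcal A_t=\{j:t_j=t\}$, and $\mathcal S_t=\{j:t_j\ge t\}$. No edge lies within a layer, so $\chi(H)$ is at most the number of layers of $H$.

**Compatible DAGs.** Given an ordering of the nodes, regress each variable on its predecessors and draw an edge for each nonzero coefficient, as in Raskutti and Uhler (2018). Let $\mathcal F=\mathcal F(\Sigma)$ be the set of DAGs so obtained. Each $H\in\mathcal F$ has a coefficient matrix $B^H$ and residuals $\epsilon^H=(I-B^H)x$, which form an orthogonal basis of $\mathcal L$.

Every topological ordering of $H$ reproduces $H$. Thus *two members of $\mathcal F$ with a common topological ordering are equal*. In particular, a member is determined by its layers. The target belongs to $\mathcal F$. Conversely, every member is the true DAG of some model with covariance $\Sigma$, as one sees by taking uniform noises with the required variances.

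### 3.2 Multiple levels of DAG similarity

Let $\mathcal G_1,\dots,\mathcal G_K$ be arbitrary known DAGs on $[p]$, indicated by superscripts $(k)$.

**Definition 1** (Structural similarity; Ren, He and Wang, 2023). Relative to a target with layers $\mathcal A_t$, the DAG $\mathcal G_k$ is

(a) *globally informative* if it has the same layers;

(b) *layer-$t$ informative* if $\mathcal A_t=\mathcal A^{(k)}_{t'}$ and $\mathcal S_t=\mathcal S^{(k)}_{t'}$ for some $t'$;

(c) *node-$j$ informative* if $\mathrm{de}^{(k)}_j\cap\mathcal S_{t_j}=\emptyset$ and, when $t_j\ge1$, also $\mathrm{de}^{(k)}_j\cap\mathcal A_{t_j-1}\ne\emptyset$.

Fix $T$, and let $\mathcal C_{\rm single}$ consist of the members of $\mathcal F$ with at most $T$ layers. Within it, define three lists of possible targets:

- $\mathcal C_{\rm global}$: some auxiliary DAG is globally informative;
- $\mathcal C_{\rm layer}$: every layer has an informative auxiliary DAG;
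- $\mathcal C_{\rm node}$: every node has an informative auxiliary DAG.

It is not known which auxiliary DAGs are the informative ones.

### 3.3 Independence tests

For a subspace $U\subseteq\mathcal L$ and $H\in\mathcal F$, define the support
$$s_H(U)=\{i:\epsilon_i^H\text{ is not orthogonal to }U\}.$$
A vector, or a collection of vectors, stands for its span. A *test* is a pair $(U,V)$ of subspaces, and $H$ *passes* it if $s_H(U)\cap s_H(V)=\emptyset$. The *split test* of $U$ is $(U,U^\perp)$. For $J\subseteq[p]$, write $E^H_J=\mathrm{span}\{\epsilon_j^H:j\in J\}$.

**Lemma 1.**

(a) For Lebesgue-almost every $u\in U$, we have $s_H(u)=s_H(U)$ for all $H\in\mathcal F$.

(b) The target passes $(U,V)$ if and only if $U$ and $V$ are statistically independent.

(c) $H$ passes the split test of $U$ if and only if $U=E_J^H$ for some $J$.

(d) For $j\ne l$, $H$ fails $(e_j,x_l)$ if $j\to l$ in $H$, and passes it if $l\notin\mathrm{de}^H_j$.

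By (a) and (b), every test can be carried out as a single independence test between two scalar variables. The second half of (d) is the fact behind ancestor regression (Schultheiss and Bühlmann, 2023).

**Definition 2** (Test complexity). A *procedure* knows $\Sigma$ and the auxiliary DAGs, chooses tests adaptively, learns whether the target passes them, and returns a DAG. For $\mathcal C\subseteq\mathcal F$, let $Q(\mathcal C)$ be the smallest worst-case number of tests, over targets in $\mathcal C$, of a procedure that is correct on $\mathcal C$. A procedure is *safe* if it is correct on all of $\mathcal F$.

Since $q$ tests allow at most $2^q$ outputs, $Q(\mathcal C)\ge\log_2|\mathcal C|$. The same count shows that a randomized procedure with success probability at least $1/2$ on every member needs $\log_2|\mathcal C|-1$ tests.

## 4 Transfer DAG learning with few tests

### 4.1 Proposed generic framework

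Algorithm 1 first searches a list of candidates and then checks the survivor.

**Algorithm 1** (Search and certify).

1. **Input:** $\Sigma$ and a nonempty list $\mathcal C\subseteq\mathcal F$.
2. **Search:** while $|\mathcal C|\ge2$, perform a test passed by between one third and two thirds of $\mathcal C$. Discard the members that disagree with the answer.
3. **Certify:** let $H$ be the remaining member. Properly color its Hasse diagram with colors $0,\dots,\chi(H)-1$. For each binary digit $b$, let $J_b$ be the set of nodes whose color has that digit equal to one, and perform the split test of $E^H_{J_b}$.
4. **Return:** $H$ if all the split tests are passed. Otherwise, report that the target is not in the list.

When an optimal coloring is too costly to find, the layers of $H$ may serve as the colors.

### 4.2 Local search

For long lists, a better leading constant is obtained with *node-wise tests* $(e_j,x_W)$, where $j\notin W$. These require only the precision matrix of all $p$ variables. Algorithm 2 is a depth-first search (Tarjan, 1972) driven by such tests.

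**Algorithm 2** (Depth-first search).

1. **Input:** $\Sigma$, the set $W=[p]$, and an empty stack.
2. **Repeat** until $W$ and the stack are both empty:
   - (a) If the stack is empty, move $\min W$ from $W$ to the stack.
   - (b) Let $j$ be the top node. Search for the smallest $l\in W$ such that $(e_j,x_l)$ fails, using tests $(e_j,x_{W'})$ with $W'$ an initial segment of $W$.
   - (c) If there is such an $l$, move it from $W$ to the stack. Otherwise, pop $j$.
3. **Return:** the member of $\mathcal F$ given by the reverse of the popping order.

### 4.3 Theoretical properties

Throughout this subsection, $\Sigma$ is an arbitrary positive definite matrix and tests are answered exactly. All proofs are given in the Supporting Information.

#### 4.3.1 Certification and search

**Theorem 1** (Certification). *Let $H\in\mathcal F$. The $\lceil\log_2\chi(H)\rceil$ split tests in Step 3 of Algorithm 1 are all passed by $H$, and no other member of $\mathcal F$ passes all of them. No smaller collection of tests has answers that distinguish $H$ from all other members.*

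Theorem 1 shows that the cost of certification depends only on the Hasse diagram, and not on the edge weights. At most one test is needed for a complete DAG, a polytree, or a DAG with two layers.

It also gives a check for global similarity. List the layers of $\mathcal G_k$ from top to bottom, and let $H$ be the resulting member of $\mathcal F$. Then $\mathcal G_k$ is globally informative exactly when $H$ has the same layers as $\mathcal G_k$ and $H=\mathcal G_0$. If $\mathcal G_k$ has $T$ layers, this takes at most $\lceil\log_2T\rceil$ tests.

**Remark 1.** The bound $\lceil\log_2T\rceil$ is attained, by an orientation of the graphs of Zykov (1949). Let $Z_1$ be a single node. Build $Z_T$ from disjoint copies of $Z_1,\dots,Z_{T-1}$ by adding a new common child for every choice of one node from each copy. Directed paths between two nodes are unique, so every edge is a Hasse edge, and there are at most $T$ layers. In a proper coloring, induction lets us choose nodes of distinct colors from the successive copies. Their common child needs a further color, so $\chi(Z_T)=T$.

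**Theorem 2** (Balanced test). *Every list $\mathcal C\subseteq\mathcal F$ with $|\mathcal C|\ge2$ admits a test that is passed by a fraction of its members lying in $[1/3,2/3]$. Such a test can be found with a number of arithmetic operations polynomial in $p$ and $|\mathcal C|$. Consequently,*
$$\log_2|\mathcal C|\le Q(\mathcal C)\le\log_{3/2}|\mathcal C|\le1.71\log_2|\mathcal C|.$$

Lists of size three show that the interval cannot be shortened. Theorem 2 resembles the $1/3$–$2/3$ problem for partial orders studied by Kahn and Saks (1984). It does not bear on that problem, because our tests are richer than comparisons. This is also why it can hold for arbitrary lists.

**Theorem 3** (Local search). *With ordinary bisection in Step 2b, Algorithm 2 is safe, runs in polynomial time, and uses at most $\log_2p!+3p$ node-wise tests. For any nonempty list $\mathcal C\subseteq\mathcal F$, a weighted bisection identifies every target in $\mathcal C$ with at most $\log_2|\mathcal C|+4p$ node-wise tests.*

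By the example in Section 2, the first bound is optimal up to the term $3p$. The second bound extends that of Fredman (1976) from total orders to DAGs with possibly cancelling paths.

**Remark 2.** Node-wise tests cannot avoid an additive term of order $p$. In the example of Section 2, $(e_j,x_W)$ is passed exactly when all of $W$ precedes $j$. Consider the list consisting of one ordering and its $p-1$ adjacent transpositions. Each node-wise test separates the first ordering from at most one of the others, so $p-1$ such tests are needed. Theorem 2 needs only $\log_{3/2}p$ general tests.

#### 4.3.2 Transfer with structure-informative DAGs

Let $Q_{\rm global},Q_{\rm layer},Q_{\rm node},Q_{\rm single}$ be the largest values of $Q$ for the four lists in Section 3.2, over all $\Sigma$ and all choices of $K$ auxiliary DAGs.

**Theorem 4** (Test complexity at each level). *Let $K\ge2$ and $2\le T\le p$, and put $m=K\wedge T$. Then*
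$$\max\{p\log_2T-2p,\lfloor p/2\rfloor\}\le Q_{\rm single}\le p\log_2T+4p,$$
$$\max\{p\log_2m-2p,\lfloor p/2\rfloor\}\le Q_{\rm node}\le p\log_2m+4p.$$
*Moreover,*
$$\lfloor T/2\rfloor\log_2K\le Q_{\rm layer}\le T\log_{3/2}K,\qquad \log_2K\le Q_{\rm global}\le\log_{3/2}K,$$
*where the last two lower bounds require $p\ge T\lceil\log_2K\rceil$.*

Theorem 4 has a simple reading. The cost is of order $\log K$ for each independent choice of an informative auxiliary DAG. There is one such choice under global similarity, one per layer under layer-level similarity, and one per node under node-level similarity. In the last case, the cost per node is capped at order $\log T$.

#### 4.3.3 Transfer without a guarantee of similarity

In practice, the level of similarity is unknown and every auxiliary DAG may be misleading. A safe procedure cannot be cheap on all targets, and the next theorem describes the possible trade-offs.

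**Theorem 5** (Costs of safe procedures). *Suppose $|\mathcal F|\ge2$, and let $q:\mathcal F\to\mathbb R$. If a safe procedure uses at most $q(G)$ tests on each target $G$, then*
$$\sum_{G\in\mathcal F}2^{-q(G)}\le1\qquad\text{and}\qquad q(G)\ge\log_2\chi(G)\ \text{ for all }G\in\mathcal F.\tag{4.1}$$
*Conversely, if (4.1) holds, then some safe procedure uses at most $11q(G)$ tests on each target $G$.*

**Corollary 1** (Adaptation without negative transfer). *Given only $\Sigma$ and $K\ge2$ auxiliary DAGs, there is a safe procedure with the following property. On a target with $T\ge2$ layers, its number of tests is at most a universal constant times each of the following quantities that applies:*

(a) *$\log(KT)$, if some auxiliary DAG is globally informative;*

(b) *$\log(KT)+s\log(epT/s)$, if one auxiliary DAG is node-$j$ informative for all but $s\ge1$ nodes $j$;*

(c) *$T\log K$, if every layer has an informative auxiliary DAG;*

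(d) *$p\log(K\wedge T)$, if every node has an informative auxiliary DAG;*

(e) *$p\log T$, in all cases.*

#### 4.3.4 Theoretical comparisons

Table 1 collects the worst-case counts.

**Table 1.** Numbers of tests on the target, for $K,T\ge2$ and $p\ge T\lceil\log_2K\rceil$.

| Similarity | Similarity guaranteed (Theorem 4) | Safe procedure (Corollary 1) |
|---|---|---|
| Global | $\Theta(\log K)$ | $O(\log K+\log T)$ |
| Layer-level | $\Theta(T\log K)$ | $O(T\log K)$ |
| Node-level | $p\log_2(K\wedge T)+O(p)$ | $O(p\log(K\wedge T))$ |
| None | $p\log_2T+O(p)$ | $O(p\log T)$ |

Three observations follow.

- Node-level similarity lowers the leading term only when there are fewer auxiliary DAGs than layers. In the worst case it always leaves a number of tests at least linear in $p$.
- Safety costs only a constant factor, except under global similarity. There it adds a term $\log T$, which is unavoidable for large $p$ by Theorem 1 and Remark 1.
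- The lists can be exponentially long, so Theorem 4 and Corollary 1 do not bound running time. Under global similarity, the search in Algorithm 1 takes polynomial time. Under node-level similarity, Section A.6 gives a polynomial-time procedure with at most $p(K\wedge T)$ tests, which has the optimal order for bounded $K$.

### 4.4 Signal strength and sample version

One might suspect that merging many constraints into a few tests makes the population signal vanish as $p$ grows. For certification by vector-valued split tests, it does not.

Suppose the noises have finite moments of order $r\ge3$. Take orthonormal bases $(u_a)$, $(v_b)$ and $(z_c)$ of $U$, $U^\perp$ and $\mathcal L$, and define
$$\Gamma(U)=\sum_{a,b,c_3,\dots,c_r}\mathrm{cum}(u_a,v_b,z_{c_3},\dots,z_{c_r})^2.$$

**Proposition 1.** *Suppose the $r$-th cumulant of every $\epsilon_j/\sigma_j$ has absolute value at least $\nu$, and every target edge has $|\beta_{lj}|\ge\beta$. Let $\kappa$ be the condition number of $\Sigma$. For $H\in\mathcal F$, form the sets $J_b$ of Algorithm 1 with the layers of $H$ as colors. If $H=\mathcal G_0$, then all $\Gamma(E^H_{J_b})$ vanish. Otherwise,*
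$$\max_b\Gamma(E^H_{J_b})\ge\frac{\nu^2(1\wedge\beta)^2}{2\kappa}.$$

All our procedures can be run with *residual tests*, in which both subspaces are spanned by residuals $r_{j\mid P}$. This gives a direct sample version from $n$ independent target observations:

- Replace $\Sigma$ by the sample covariance matrix.
- Treat a regression coefficient, or a covariance between two residuals, as zero when its estimate is at most $n^{-1/4}$ in absolute value.
- Declare a test passed when the squared sample distance covariance (Székely, Rizzo and Bakirov, 2007) between its two vectors of fitted residuals is at most $n^{-1/4}$.

Choices among admissible tests are made by a fixed rule.

**Proposition 2.** *Fix $p$, the auxiliary DAGs, and a target distribution with finite fourth moments. With probability tending to one as $n\to\infty$, the sample version of each procedure performs the same tests and returns the same DAG as the population version.*

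## 5 Discussion

This paper measures structural similarity by the number of independence tests it leaves to be done on the target. With a known covariance and exact answers, this number is governed by two quantities: the size of the candidate list and the chromatic number of the Hasse diagram.

These are test counts, not sample sizes. Proposition 2 is a fixed-dimensional statement. Proposition 1 concerns vector-valued tests, and reducing them to scalar tests may weaken the signal. High-dimensional sample guarantees for the search step remain open.

Two further questions are left open. One is whether the order $p\log K$ under node-level similarity is attainable in polynomial time for growing $K$. The other is whether $O(p\log p)$ tests suffice when each test must pair one residual with one observed variable, as in Ren, He and Wang (2023).

## Supporting Information

### A.1 Proof of Lemma 1

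For $H\in\mathcal F$ and $i\in s_H(U)$, the elements of $U$ orthogonal to $\epsilon_i^H$ form a proper subspace of $U$. There are finitely many such subspaces, which gives (a).

For (b), disjoint supports make $U$ and $V$ functions of disjoint sets of independent noises. For the converse we use the theorem of Darmois (1953) and Skitovich (1953): if $\xi_1,\dots,\xi_p$ are independent, and $\sum a_i\xi_i$ and $\sum b_i\xi_i$ are independent, then every $\xi_i$ with $a_ib_i\ne0$ is Gaussian. Applied to $u\in U$ and $v\in V$ chosen as in (a), it shows that independence forces disjoint supports.

For (c), note that $U\subseteq E^H_{s_H(U)}$ and $U^\perp\subseteq E^H_{s_H(U^\perp)}$. If the two supports are disjoint, counting dimensions shows that both inclusions are equalities. The converse is immediate.

For (d), omit the superscript $H$, and let $\Omega$ be the diagonal covariance matrix of $\epsilon$. Then $\Sigma^{-1}x=(I-B)^\top\Omega^{-1}\epsilon$. As $e_j$ is a nonzero multiple of $(\Sigma^{-1}x)_j$,
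$$s_H(e_j)=\{j\}\cup\mathrm{ch}_j.\tag{A.1}$$
Also $x=A\epsilon$ with $A=(a_{li})=(I-B)^{-1}$, where $a_{li}$ is the sum of the weights of the directed paths from $i$ to $l$. Hence
$$l\in s_H(x_l)\subseteq\{l\}\cup\mathrm{an}_l.\tag{A.2}$$
If $j\to l$, both supports contain $l$. If the supports intersect, there is a directed path from $j$ to $l$. ∎

### A.2 A projection lemma

For a subspace $U$, let $\Pi_U$ be the orthogonal projection onto $U$. Define the matrix $M(U)=(m_{lj})$ by $\Pi_Ux_l=\sum_jm_{lj}x_j$. This matrix depends only on $U$ and $\Sigma$.

**Lemma 2.** *For $H\in\mathcal F$ and $U=E_J^H$, the following hold.*

(a) *$m_{jj}=1\{j\in J\}$.*

(b) *$m_{lj}=0$ if $l\ne j$ and $l\notin\mathrm{de}_j^H$.*

(c) *$m_{lj}=\beta^H_{lj}\,(1\{j\in J\}-1\{l\in J\})$ if $j\to l$ is a Hasse edge of $H$.*

*Moreover, let $J_1,\dots,J_q$ be sets such that every Hasse edge of $H$ has exactly one endpoint in some $J_b$. If $G\in\mathcal F$ passes the split tests of all $E^H_{J_b}$, then $G=H$.*

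*Proof.* Since $\Pi_Ux_l=\sum_{i\in J}a_{li}\epsilon_i^H$, we have
$$m_{lj}=\sum_{i\in J}a_{li}(I-B^H)_{ij}.$$
Only indices $i\in(\{j\}\cup\mathrm{ch}_j)\cap(\{l\}\cup\mathrm{an}_l)$ contribute. This set is $\{j\}$ in case (a), empty in case (b), and $\{j,l\}$ in case (c). In case (c), also $a_{lj}=\beta^H_{lj}$. This proves (a)–(c).

For the last claim, take a Hasse edge $j\to l$ of $H$ with exactly one endpoint in $J_b$. By (c), the $(l,j)$ entry of $M(E^H_{J_b})$ is nonzero. By Lemma 1(c), $E^H_{J_b}=E^G_I$ for some $I$. Applying (b) to $G$ gives $l\in\mathrm{de}_j^G$. Thus a topological ordering of $G$ respects every Hasse edge of $H$, and so it is a topological ordering of $H$. Hence $G=H$. ∎

### A.3 Proof of Theorem 1

The endpoints of a Hasse edge have different colors, which differ in some binary digit. The first claim therefore follows from Lemma 1(c) and Lemma 2.

For the lower bound, we associate a competitor with each Hasse edge $j\to l$ of $H$. The construction is related to the edge reversals of Chickering (1995). The set $P=\mathrm{an}_l\setminus\{j\}$ is closed under taking parents, because there is no longer path from $j$ to $l$. Hence $H$ has a topological ordering that begins with $P$, followed by $j$ and then $l$. Exchange $j$ and $l$, and let $H'\in\mathcal F$ be the resulting DAG. It lacks the edge $j\to l$, so $H'\ne H$.

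Write $\epsilon=\epsilon^H$ and $\epsilon'=\epsilon^{H'}$. For $i\notin\{j,l\}$, the predecessors of $i$ are unchanged, so $\epsilon_i'=\epsilon_i$. Moreover,
$$\epsilon'_l=r_{l\mid P}=\epsilon_l+\beta^H_{lj}\epsilon_j.$$
The vector $\epsilon_j'$ lies in the plane $E^H_{\{j,l\}}$ and is orthogonal to $\epsilon_l'$. Therefore
$$s_H(\epsilon_j')=s_H(\epsilon_l')=\{j,l\}.\tag{A.3}$$
For any subspace $U$, the supports $s_H(U)$ and $s_{H'}(U)$ agree outside $\{j,l\}$. Each of them meets $\{j,l\}$ exactly when $U$ has a nonzero projection onto the plane.

Say that a test $(U,V)$ *detects* the edge $j\to l$ if $H$ and $H'$ answer it differently. We claim that the edges detected by one test form a bipartite graph.

*Case 1: $H$ passes the test.* For a detected edge, $s_{H'}(U)$ and $s_{H'}(V)$ intersect, and they can only do so inside $\{j,l\}$. Thus both $s_H(U)$ and $s_H(V)$ meet $\{j,l\}$. These two sets are disjoint, so the edge joins $s_H(U)$ to $s_H(V)$.

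*Case 2: $H$ fails the test.* For a detected edge, $s_H(U)\cap s_H(V)$ is a nonempty subset of $\{j,l\}$. So both $U$ and $V$ project nontrivially onto the plane. Since $H'$ passes, the two projections are the lines spanned by $\epsilon_j'$ and $\epsilon_l'$, in some order. By (A.3), $s_H(U)\cap s_H(V)=\{j,l\}$. The test thus detects at most one edge.

If $q$ tests distinguish $H$ from all other members, then $q$ bipartite graphs cover the Hasse edges. Label each node by its sides in the $q$ bipartitions. This gives a proper coloring with at most $2^q$ colors, as in Harary, Hsu and Miller (1977). Hence $q\ge\lceil\log_2\chi(H)\rceil$. ∎

### A.4 Proof of Theorem 2

Let $N=|\mathcal C|$, and suppose that no residual test is passed by a fraction of $\mathcal C$ in $[1/3,2/3]$. Call a residual test *typical* if more than two thirds of $\mathcal C$ pass it. Then every residual test passed by at least one third of $\mathcal C$ is typical. Two typical tests are passed simultaneously by more than one third of $\mathcal C$, which gives the following rule.

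> **(R)** If every member that passes two given typical tests also passes a third residual test, then the third test is typical.

We use (R) to construct a consensus basis of residuals, and then show that too few members can agree with it.

*Step 1: a consensus residual for each node.* Let
$$P_j=\{l\ne j:(e_l,x_j)\text{ is not typical}\}.$$
By Lemma 1(d) and acyclicity, each member passes at least one of $(e_l,x_j)$ and $(e_j,x_l)$. One of these two tests is therefore passed by at least half of $\mathcal C$, and is typical. Thus
$$l\in P_j\ \Longrightarrow\ (e_j,x_l)\text{ is typical, that is, }j\notin P_l.\tag{A.4}$$
The support of a sum of subspaces is the union of their supports. Repeated use of (R) then shows that both
$$\big(\{e_l:l\notin P_j\cup\{j\}\},\,x_j\big)\qquad\text{and}\qquad(e_j,\,x_{P_j})$$
are typical.

Let $G$ pass both tests. The first gives $\mathrm{pa}^G_j\subseteq P_j$, by Lemma 1(d). The second, together with (A.1), shows that $\epsilon_j^G$ is orthogonal to $x_{P_j}$. Hence $\epsilon_j^G$ equals $r_j:=r_{j\mid P_j}$, and $G$ passes the split test of $r_j$. This is a residual test, since $r_j^\perp$ is spanned by $x_{P_j}$ and the residuals $r_{l\mid P_j\cup\{j\}}$ with $l\notin P_j\cup\{j\}$. By (R), it is typical.

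*Step 2: the consensus residuals are orthogonal.* For $j\ne l$, some member passes the split tests of both $r_j$ and $r_l$. By Lemma 1(c), these two vectors are either orthogonal or parallel. If they were parallel, $r_j$ would involve $x_l$ and $r_l$ would involve $x_j$. This would give $l\in P_j$ and $j\in P_l$, contradicting (A.4).

So $r_1,\dots,r_p$ form an orthogonal basis. Put $R_J=\mathrm{span}\{r_j:j\in J\}$. Then $R_J^\perp=R_{J^c}$, so the split test of $R_J$ is a residual test. By Lemma 1(c) and repeated use of (R), it is typical for every $J$.

*Step 3: averaging.* At most one member passes the split tests of all the $r_j$. Indeed, if $G$ and $H$ both do, then the lines spanned by the $r_j$ are exactly the lines spanned by the $\epsilon_i^H$. So $G$ passes the split test of every $E^H_{\{i\}}$, and Lemma 2 gives $G=H$. For $N=2$ this is already a contradiction, since a typical test is then passed by both members.

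Let $N\ge3$, and consider a member $G$ that fails the split test of some $r_i$. For $J\not\ni i$, it cannot pass the split tests of both $R_J$ and $R_{J\cup\{i\}}$. Otherwise both subspaces would be spanned by residuals of $G$, and so would their orthogonal difference $\mathrm{span}(r_i)$. Thus $G$ passes the split test of $R_J$ for at most half of the sets $J$.

For a uniformly random $J$, the expected fraction of $\mathcal C$ that passes is therefore at most
$$\frac{1+(N-1)/2}{N}=\frac12+\frac1{2N}\le\frac23.$$
This contradicts Step 2, so a balanced residual test exists.

*Computation.* Step 1 inspects $O(p^2)$ tests. If none is balanced, then the $r_j$ are orthogonal and their split tests are typical. A member $G$ passes the split test of $R_J$ exactly when $J$ is a union of components of the graph that joins $i$ and $i'$ whenever $s_G(r_i)\cap s_G(r_{i'})\ne\emptyset$. So the conditional probability of passing, given which of the first few indices belong to $J$, is computable in polynomial time.

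Fixing the indices one at a time gives a set $J$ whose passing fraction is at most the average. Its split test is not typical; for $N=2$, use that the average is at most $3/4$. Now add the elements of $J$ one at a time, starting from the empty set. The first split test in this sequence that is not typical is passed by more than one third of $\mathcal C$, so it is balanced.

Finally, each balanced test multiplies the list size by at most $2/3$ and leaves the list nonempty, whatever the answer. Hence the search ends after at most $\log_{3/2}N$ tests. ∎

### A.5 Proof of Theorem 3

Let $D$ be the directed graph with an edge $j\to l$, for $j\ne l$, whenever the target fails $(e_j,x_l)$. By Lemma 1(d), $D$ contains $\mathcal G_0$ and is contained in its transitive closure. In particular, $D$ is acyclic. The test $(e_j,x_{W'})$ fails exactly when $D$ has an edge from $j$ into $W'$.

The stack is always a directed path in $D$. When $j$ is popped, it has no out-neighbor in $W$, and by acyclicity it has none on the stack. So all its out-neighbors were popped earlier. The reverse popping order is thus a topological ordering of $\mathcal G_0$, and the output is correct.

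There are at most $p-1$ successful searches and at most $p$ unsuccessful ones. With ordinary bisection, each search first tests all of $W$. A successful search then uses at most $\lceil\log_2|W|\rceil$ further tests. Successful searches have distinct values of $|W|\le p-1$, so the total is at most
$$2p+\sum_{i=1}^{p-1}\lceil\log_2i\rceil\le\log_2p!+3p.$$

For the second claim, we use the theorem of Gilbert and Moore (1959). For linearly ordered outcomes with probabilities $w_i>0$, there is a search by threshold questions that identifies outcome $i$ with at most $\log_2(1/w_i)+2$ questions.

Order the outcomes of Step 2b by the value of $l$, with "no such node" last. Each threshold question is then a node-wise test on an initial segment of $W$. Keep the members of $\mathcal C$ that agree with all earlier outcomes, and let $w_i$ be the fraction of them that would give outcome $i$. Outcomes with $w_i=0$ are omitted. The realized fractions multiply to at least $1/|\mathcal C|$. Summing over fewer than $2p$ searches gives at most $\log_2|\mathcal C|+4p$ tests. ∎

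### A.6 Proof of Theorem 4

*Upper bounds.* A member of $\mathcal F$ is determined by its layers, so
$$|\mathcal C_{\rm single}|\le T^p,\qquad|\mathcal C_{\rm global}|\le K.$$

Suppose $\mathcal G_k$ is layer-$t$ informative. The set $\mathcal S_t$ determines $t'$ in Definition 1(b), because the nonempty sets $\mathcal S^{(k)}_{t'}$ are distinct. Hence $\mathcal S_t$ and $k$ determine $\mathcal A_t$ and $\mathcal S_{t+1}$. One index per layer thus determines the target, and $|\mathcal C_{\rm layer}|\le K^T$.

Suppose $\mathcal G_k$ is node-$j$ informative. Definition 1(c) gives, for every $t$ with $j\in\mathcal S_t$,
$$j\in\mathcal A_t\iff\mathrm{de}_j^{(k)}\cap\mathcal S_t=\emptyset.\tag{A.5}$$
One index per node therefore determines the layers recursively, and $|\mathcal C_{\rm node}|\le\min\{K^p,T^p\}=m^p$. Now apply Theorem 2 to the global and layer-level lists, and Theorem 3 to the other two.

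Equation (A.5) also gives the polynomial-time procedure mentioned in Section 4.3.4. By Lemma 1(d), a node $j\in\mathcal S_t$ belongs to $\mathcal A_t$ exactly when $(e_j,x_{\mathcal S_t\setminus\{j\}})$ is passed. By (A.5), this test is needed only at steps $t$ at which $\mathrm{de}_j^{(k)}\cap\mathcal S_t$ first becomes empty for some $k$. Each node is thus tested at most $K\wedge T$ times.

*Lower bounds.* Partition the nodes into blocks, and take $\Sigma$ block diagonal with blocks of the form $I+\mathbf1\mathbf1^\top$. As in Section 2, the members of $\mathcal F$ correspond bijectively to the choices of an ordering within each block. Each block carries a complete DAG, and $t_j$ is the number of nodes after $j$ in its block. In each case below, we apply $Q(\mathcal C)\ge\log_2|\mathcal C|$.

For node-level similarity, take $\lfloor p/m\rfloor$ blocks of size $m$ and a remaining block of size $d<m$. In $\mathcal G_k$, let the $k$-th node of each block, if there is one, be a child of all other nodes of that block. Let $\mathcal G_k$ have no other edges.

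Consider any member of $\mathcal F$ and any node $j$. If $j$ is last in its block and is the $k$-th node of that block, then $\mathrm{de}_j^{(k)}=\emptyset$. Otherwise, let the immediate successor of $j$ be the $k$-th node of the block. Then $\mathrm{de}_j^{(k)}$ consists of this successor alone, which lies in $\mathcal A_{t_j-1}$. In both cases $\mathcal G_k$ is node-$j$ informative, so $\mathcal C_{\rm node}=\mathcal F$.

Using $i!\ge(i/e)^i$ and $d\log_2(m/d)\le(m/e)\log_2e$, with the left side read as zero for $d=0$, we obtain
$$\log_2|\mathcal F|=\log_2\big\{(m!)^{\lfloor p/m\rfloor}d!\big\}\ge p\log_2(m/e)-d\log_2(m/d)\ge p\log_2m-2p.$$
Blocks of size two give the bound $\lfloor p/2\rfloor$. The same constructions with $m=T$ give the lower bounds for $Q_{\rm single}$.

For layer-level similarity, put $u=\lfloor T/2\rfloor$ and $b=\lceil\log_2K\rceil$. Take $b$ blocks of size $2u$, and make the remaining nodes singleton blocks. Divide each large block into $u$ pairs, and consider the members that place the $i$-th pair in layers $2i-2$ and $2i-1$. For each $i$, a word in $\{0,1\}^b$ specifies which node of the $i$-th pair is lower in each block.

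Fix $K$ distinct words, and let $\mathcal G_k$ use the $k$-th word for every $i$. If the target uses word $k_i$ for the $i$-th pairs, then $\mathcal G_{k_i}$ is informative for layers $2i-2$ and $2i-1$. Hence $|\mathcal C_{\rm layer}|\ge K^u$.

In this same construction, $\mathcal G_1,\dots,\mathcal G_K$ are distinct members of $\mathcal F$ with at most $T$ layers. So $|\mathcal C_{\rm global}|=K$. ∎

### A.7 Proofs of Theorem 5 and Corollary 1

The answer sequences of a safe procedure on different targets form a prefix-free set of binary words. The first condition in (4.1) is therefore Kraft's inequality. The tests performed on target $G$ must distinguish $G$ from every other member, so the second condition follows from Theorem 1.

Conversely, assume (4.1). Since $|\mathcal F|\ge2$, the empty graph is not a member, as every ordering would reproduce it. So $\chi(G)\ge2$ and $q(G)\ge1$ for all $G$.

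For $i=0,1,\dots$, run Algorithm 1 on the list
$$\mathcal C_i=\{H:q(H)\le2^i\},$$
skipping empty lists, and stop when a DAG is certified. By Theorem 1, any certified DAG is the target.

By (4.1), $\log_2|\mathcal C_i|\le2^i$, and $\lceil\log_2\chi(H)\rceil\le2^i$ for all $H\in\mathcal C_i$. Round $i$ thus uses at most $2.71\cdot2^i$ tests, whether or not the target is in $\mathcal C_i$. On target $G$, the procedure stops no later than the first $i$ with $2^i\ge q(G)$, and this $i$ satisfies $2^i<2q(G)$. The total is less than $2.71\cdot4q(G)<11q(G)$. This proves Theorem 5.

For the corollary, we may assume $|\mathcal F|\ge2$. For $s\ge1$, let $\mathcal C_{s,T}$ consist of the members with at most $T$ layers for which one auxiliary DAG is informative at all but $s$ nodes. Specify that DAG, the exceptional nodes, and their layers. Then (A.5) determines the remaining layers recursively, so
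$$|\mathcal C_{s,T}|\le K\binom psT^s\le K(epT/s)^s.$$

For each $T\ge2$, give each of the four lists of Section 3.2 the weight $w=1/\{5T(T+1)\}$. Give $\mathcal C_{s,T}$ the weight $w=2^{-s}/\{5T(T+1)\}$. The weights sum to at most one. Define $q(H)$ as the minimum of $\log_2(|\mathcal C|/w)$ over these weighted lists that contain $H$. Then $\sum_H2^{-q(H)}\le1$. Also $2^{q(H)}\ge\chi(H)$, because a list with parameter $T$ has $1/w\ge T$ and its members have at most $T$ layers. Theorem 5 and the size bounds of Section A.6 now give (a)–(e). ∎

### A.8 Proof of Proposition 1

Let $\xi_i=\epsilon_i/\sigma_i$ be the standardized target noises, and let $\gamma_i$ be their $r$-th cumulants. Let $P$ be the matrix of $\Pi_U$ in the orthonormal basis $\xi$. In this basis, the cumulant tensor is diagonal with entries $\gamma_i$. Apply $P$ in its first slot and $I-P$ in its second. Since $r\ge3$, the terms for different $i$ remain orthogonal, and so
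$$\Gamma(U)=\sum_i\gamma_i^2P_{ii}(1-P_{ii}).$$
This vanishes when $U$ is spanned by target noises, which proves the first claim.

In general, let $I_0=\{i:P_{ii}\ge1/2\}$, and let $\Lambda$ be the diagonal indicator matrix of $I_0$. As $P$ is a symmetric projection,
$$\|P-\Lambda\|_F^2=\sum_i\min\{P_{ii},1-P_{ii}\}\le2\sum_iP_{ii}(1-P_{ii}).$$
Write $x=C\xi$, so that $CC^\top=\Sigma$. Then $M(U)-M(E^{\mathcal G_0}_{I_0})=C(P-\Lambda)C^{-1}$. Each entry of this matrix is at most $\sqrt\kappa\,\|P-\Lambda\|_F$ in absolute value. Therefore
$$\Gamma(U)\ge\frac{\nu^2}{2\kappa}\,\big\|M(U)-M(E^{\mathcal G_0}_{I_0})\big\|_{\max}^2.\tag{A.6}$$

Now let $H\ne\mathcal G_0$. Some Hasse edge $j\to l$ of $\mathcal G_0$ has $t_j^H<t_l^H$. Otherwise, we could list the layers of $H$ from top to bottom, order each layer topologically for $\mathcal G_0$, and obtain a common topological ordering.

Choose a digit $b$ in which $t_j^H$ and $t_l^H$ differ, and take $U=E^H_{J_b}$. If $I_0\ne J_b$, then by Lemma 2(a) the two matrices in (A.6) differ by one in a diagonal entry. If $I_0=J_b$, then by Lemma 2(b) and (c) their $(l,j)$ entries are $0$ and $\pm\beta_{lj}$. In both cases, (A.6) gives the stated bound. ∎

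### A.9 Proof of Proposition 2

The list $\mathcal F$, and the answers of its members to all residual tests, are determined by which regression coefficients and residual covariances vanish. These are finitely many smooth functions of $\Sigma$, each estimated with error $O_p(n^{-1/2})$. Thresholding at $n^{-1/4}$ recovers all their zeros with probability tending to one.

The squared sample distance covariance is $n^{-2}$ times the Frobenius inner product of two doubly centered distance matrices. Double centering does not increase the Frobenius norm. Replacing the true regression coefficients by their estimates changes the distance between observations $i$ and $i'$ by at most $O_p(n^{-1/2})\|x^{(i)}-x^{(i')}\|_2$, uniformly in $i,i'$. So it changes the statistic by $O_p(n^{-1/2})$.

With the true coefficients, the statistic is $O_p(n^{-1})$ under independence and converges to a positive constant otherwise (Székely, Rizzo and Bakirov, 2007). There are finitely many residual tests, so all are answered correctly with probability tending to one. ∎
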